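# On the Global Approximate Control of the Wave Equation by a Positive Time-Independent Coefficient

Claude

*Autonomous unpublished manuscript*

This paper studies which final displacements of $u_{tt}-\Delta u+q(x)u=0$, with Dirichlet conditions and zero initial velocity, can be approximated in $L_2$ by choosing $q$. The coefficient is smooth, independent of time, and bounded below by a given positive constant. No upper bound is imposed. For a string of length $l$ with initial displacement $\varphi\neq0$, the final displacements are dense in the ball of radius $\|\varphi\|$ if and only if the final time is at least an explicit number $T_*(\varphi)\le l$. For a bounded convex domain of dimension $d\ge2$, the maps from initial to final displacement are strongly dense among all self-adjoint contractions if and only if the final time is at least twice the circumradius.

## 1. Introduction

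The coefficient of a hyperbolic equation is often chosen by minimizing the distance between the final state and a target. Existence theorems and optimality conditions do not tell how small this distance can be made. That is a question of controllability. The closest earlier studies are the following.

İğret Araz and Subaşı [1] have considered the problem

$$
\begin{aligned}
&u_{tt}-u_{xx}+q(x)u=0,\qquad (x,t)\in(0,l)\times(0,T),\\
&u(x,0)=\varphi_1(x),\quad u_t(x,0)=\varphi_2(x),\quad u(0,t)=u(l,t)=0
\end{aligned}\tag{1}
$$

with the functional

$$J_\alpha(q)=\|u(\cdot,T;q)-y\|_{L_2}^2+\alpha\|q-r\|^2_{W_2^1}\tag{2}$$

under the constraints $0<q_1\le q\le q_2$, $\|q\|_{W_2^1}\le q_3$. They have treated the optimal solution, the gradient, and a necessary condition. Tagiyev [2] has studied related problems in several dimensions.

Controllability by coefficients that vary in time goes back to Ball, Marsden, and Slemrod [3]; see also [4]. Beauchard, Perrin, and Pozzoli [5] have studied

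$$u_{tt}=\Big(\Delta-1+\sum_j c_j(t)V_j(x)\Big)u\tag{3}$$

on a torus, with trigonometric $V_j$, and have found the minimum time of global approximate controllability in dimensions one and two. Their proof applies different controls one after another, which is impossible in (1).

Static media have been designed at a fixed frequency. Ramm [6] has considered the approximation of one radiation pattern, and Morizur et al. [7] and Miller [8] have described universal optical mode converters. There the wave arrives from outside and time is unlimited. Static spin chains that reflect or split a state at a given time are constructed in [9, 10].

In the present problem the initial state may fill the whole medium, the time is prescribed, and the coefficient must be positive. To our knowledge, no global controllability result was available under these restrictions. We use the classical relation between travel times and Abel's equation, including the shearing of a potential well [11, §12]. Splitting a wave at the middle of a reflecting system has a discrete counterpart in [10]. The auxiliary Section 5 uses the alternation of phase masks and free propagation from [7] and a Lie algebra argument as in [12].

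## 2. Statement of the Problem

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and fix $T>0$ and $q_1>0$. Let $A_q=-\Delta+q$ with Dirichlet conditions, and put

$$Q=\{q\in C^\infty(\overline\Omega):q\ge q_1\},\qquad C_q=\cos\big(T\sqrt{A_q}\big).$$

The final displacement is

$$u(\cdot,T;q)=C_q\varphi_1+A_q^{-1/2}\sin\big(T\sqrt{A_q}\big)\varphi_2.\tag{4}$$

Unmarked norms are $L_2$ norms. Functions in this section are real. Each $C_q$ is a self-adjoint contraction, and we show that from a sharp time onward there is no other obstruction to control.

**Theorem 1.** *Let $\Omega=(0,l)$ and $0\ne\varphi\in L_2(0,l)$. Put*

$$T_*(\varphi)=\max_{x\in\operatorname{supp}\varphi}\max\{x,\,l-x\}.$$

*The $L_2$ closure of $\{C_q\varphi:q\in Q\}$ equals $\{y:\|y\|\le\|\varphi\|\}$ if and only if $T\ge T_*(\varphi)$.*

**Theorem 2.** *Let $d\ge2$, let $\Omega$ be bounded and convex, and let $R$ be the radius of the smallest closed ball containing $\Omega$. The closure of $\{C_q:q\in Q\}$ in the strong operator topology is the set of all self-adjoint contractions of $L_2(\Omega)$ if and only if $T\ge2R$.*

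The time $2R$ can exceed the diameter, as it does for an equilateral triangle.

**Corollary 3.** *(a) Let $\Omega$ be as in Theorem 2 and $T\ge2R$. Given $\varphi^j,y^j\in L_2(\Omega)$, $1\le j\le n$, we have $\inf_{q\in Q}\max_j\|C_q\varphi^j-y^j\|=0$ if and only if*

$$\langle y^j,\varphi^m\rangle=\langle\varphi^j,y^m\rangle\ \text{ for all } j,m,\qquad \Big\|\sum c_jy^j\Big\|\le\Big\|\sum c_j\varphi^j\Big\|\ \text{ for all } c\in\mathbb R^n.\tag{5}$$

*(b) In (1)–(2), let $\varphi_1\neq0$ and $T\ge T_*(\varphi_1)$. As $\alpha\to0$ and $q_2,q_3\to\infty$, the optimal value tends to a number $J_*$ with*

$$\big(\|y\|-\|\varphi_1\|-q_1^{-1/2}\|\varphi_2\|\big)_+^2\le J_*\le\big(\|y\|-\|\varphi_1\|\big)_+^2.\tag{6}$$

The two bounds coincide when $\varphi_2=0$. We do not control the final velocity, estimate the size of $q$, or describe the closures below the critical times.

If potentials $q_n\ge q_1$ converge boundedly and almost everywhere, then $A_{q_n}$ converges in the strong resolvent sense. By mollification, it therefore suffices to construct bounded measurable potentials $q\ge q_1$.

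Section 3 contains one-dimensional lemmas, and Section 4 constructs the control for the string. Sections 5 and 6 construct it for $d\ge2$. Section 7 proves that the times are sharp and derives Corollary 3.

## 3. Auxiliary One-Dimensional Problems

In this section, we prescribe travel times and reflection coefficients, and recall the asymptotics of solutions. The Abel operator satisfies

$$\mathcal Ag(E)=\int_{-\infty}^E\frac{g(e)\,de}{\sqrt{E-e}},\qquad \mathcal A\big((\mathcal Ag)'\big)=\pi g\quad (g\in C_c^\infty).\tag{7}$$

**Lemma 4.** *Let $0\le w\le E_0$ on an interval $G$, and let $\tau>\tau_0:=\int_G(1-w/E_0)^{-1/2}dx$. Define $\xi(E_0)=0$ and*

$$\xi'(e)=\frac1{\pi\sqrt{e-E_0}}\Big(\frac{\tau\sqrt{E_0}}e-\int_G\frac{\sqrt{E_0-w}}{e-w}\,dx\Big),\qquad e>E_0.\tag{8}$$

*Then $\xi$ is smooth and increasing on $(E_0,\infty)$, its inverse is Lipschitz on compact subsets of $[0,\xi(\infty))$, and $\xi(\infty)\ge\tau-\tau_0$. Moreover,*

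$$\int_G\frac{dx}{\sqrt{E-w}}+\int_{E_0}^E\frac{\xi'(e)\,de}{\sqrt{E-e}}=\frac\tau{\sqrt E}\qquad(E>E_0).\tag{9}$$

*Proof.* Since $e/(e-w)\le E_0/(E_0-w)$, we have $\xi'(e)\ge(\tau-\tau_0)\sqrt{E_0}/(\pi e\sqrt{e-E_0})$. The integral of this lower bound is $\tau-\tau_0$. Equality (9) follows from

$$\int_{E_0}^E\frac{de}{(e-c)\sqrt{(e-E_0)(E-e)}}=\frac\pi{\sqrt{(E_0-c)(E-c)}},\qquad c<E_0.\qquad\square$$

For real $W\in L_1(\mathbb R)$ and $k>0$, the equation $-\psi''+W\psi=k^2\psi$ has a symmetric unitary scattering matrix

$$\Sigma_W(k)=\begin{pmatrix}\tilde\varrho&\mathsf t\\ \mathsf t&\varrho\end{pmatrix}.$$

It sends the incoming amplitudes on the left and right to the outgoing ones.

**Lemma 5.** *Let $\varrho\in C_c^\infty((-k_0,k_0)\setminus\{0\})$ be even, with $0\le\varrho\le\varrho_0<1$. Then $\varrho$ is the right reflection coefficient of a real $W\in L_1(\mathbb R)$ such that $\Sigma_W$ is smooth and $\|W\|_\infty\le C(k_0,\varrho_0)\,|\operatorname{supp}\varrho|$.*

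*Proof.* The Faddeev–Marchenko theorem [13, §3.5] gives a real integrable potential without bound states and with this reflection coefficient. Its transmission coefficient is the outer function with $|\mathsf t|^2=1-\varrho^2$, so $\Sigma_W$ is smooth. The potential is $W(s)=-2\partial_sK_s(0)$, where

$$K_s+F_s+H_sK_s=0\quad\text{in }L_2(0,\infty).$$

Here $F(t)=\frac1{2\pi}\int\varrho e^{ikt}dk$, $F_s(t)=F(2s+t)$, and $H_s$ has kernel $F(2s+t+t')$.

We have $\|H_s\|\le\varrho_0$, $\|\partial_sH_s\|\le2k_0$, and $\|F'\|\le k_0\|F\|$. Thus $\|K_s\|+\|\partial_sK_s\|\le C\|F\|$. Differentiating $K_s(0)=-F(2s)-\langle K_s,F_s\rangle$ gives $|W|\le C(\|F'\|_\infty+\|F\|^2)\le C|\operatorname{supp}\varrho|$. □

Next, let $w$ be Lipschitz and $b$ smooth, both real. Let $h\to0$ and $E\to E_*$ along a sequence, and let $\psi$ be a real solution of $-h^2\psi''+(w+hb)\psi=E\psi$. Where $w+hb<E$, put

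$$\kappa=\sqrt{E-w-hb},\qquad X=\tfrac12\big(\kappa^{1/2}\psi-ih\kappa^{-1/2}\psi'\big),\qquad\Theta(x,x')=\frac1h\int_x^{x'}\kappa.$$

Thus $X$ and $\overline X$ are the amplitudes moving to the right and to the left.

**Lemma 6.** *(a) On a compact interval where $w<E_*$, we have $X(x')=X(x)(e^{i\Theta(x,x')}+o(1))$ uniformly.*

*(b) Let $w(p)<E_*$, and add $W((x-p)/h)$ to the potential on $|x-p|\le h^{2/3}$, with $W\in L_1$ real. The numbers $X_\pm=X(p\pm h^{2/3})e^{-i\Theta(p,p\pm h^{2/3})}$ have comparable moduli, and*

$$(\overline X_-,X_+)^\top=\Sigma_W\big(\sqrt{E_*-w(p)}\big)(X_-,\overline X_+)^\top+o(|X_-|).$$

*(c) Let $w$ be smooth with $w'<0$ on a compact interval $J$. Let $w(x_*)=E_*$ at an interior point, and let $x_h$ be the zero of $\kappa$. Assume either that $\|\psi\|_{L_2(J)}=O(1)$, or that $X=O(1)$ at the right end of $J$ and $|\psi|$ is nondecreasing to the left of $x_h$. Then there are real numbers $c=O(1)$ such that, for fixed $x>x_*$ in $J$ and $f\in C_c^\infty(\operatorname{int}J)$,*

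$$X(x)=c\,e^{i\Theta(x_h,x)-i\pi/4}+o(1),\qquad\int f\psi=2\sqrt{\pi h}\,\Big(\frac{c\,f(x_*)}{|w'(x_*)|^{1/2}}+o(1)\Big).\tag{10}$$

*Also, $\psi$ and $\psi'$ are exponentially small on compact subsets of $\operatorname{int}J\cap\{x<x_*\}$. The mirror statement holds when $w'>0$.*

*Proof.* (a) With $\Theta=\Theta(x,\cdot)$, the function $X_1=Xe^{-i\Theta}$ satisfies $X_1'=\frac{\kappa'}{2\kappa}e^{-2i\Theta}\overline X_1$. The coefficient is bounded, and its primitive tends to zero uniformly by the Riemann–Lebesgue lemma. Gronwall's inequality and an integration by parts give the claim.

(b) In the variable $s=(x-p)/h$, the equation differs from $-\psi''+W\psi=(E-w(p))\psi$ by a coefficient of size $O(h^{2/3})$ on an interval of length $2h^{-1/3}$. Both this perturbation and the omitted tails of $W$ tend to zero in $L_1$.

(c) Define the decreasing smooth function $\zeta$ by $\zeta\zeta'^2=w+hb-E$. By [14, Ch. 11, Theorem 3.1], there are two solutions given by $h^{-1/6}|\zeta'|^{-1/2}\mathrm{Ai}(h^{-2/3}\zeta)$ and by the same expression with $\mathrm{Bi}$. The errors, also for first derivatives, are $O(h)$ relative to the envelopes of the Airy functions.

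Either hypothesis bounds both coefficients of $\psi$ in this basis and gives $\|\psi\|_{L_2(J)}=O(h^{-1/6})$. Hence the $\mathrm{Bi}$ component is exponentially small away from the left end of $J$. Let $2\sqrt\pi c$ be the other coefficient. Then (10) follows from the oscillatory asymptotics of $\mathrm{Ai}$, from $|\zeta'(x_h)|^3\to|w'(x_*)|$, and from the distributional limit $\epsilon^{-1}\mathrm{Ai}(\cdot/\epsilon)\to\delta_0$. □

By a subsequence argument, these statements are uniform on compact sets of energies for which their hypotheses hold.

## 4. Approximate Control of the String

In this section, we prove the sufficiency part of Theorem 1. We pair the places where $\varphi$ has too much mass with the places where it has too little. Each pair forms the walls of a well that is crossed in time $T$, with a partial mirror at the point reached at time $T/2$.

Let $T\ge T_*(\varphi)$ and $\|y\|\le\|\varphi\|$. Choose a complex function $z$ with $\operatorname{Re}z=y$ and $\|z\|=\|\varphi\|$. It suffices to approximate $z$ by $e^{-iT\sqrt{A_q}}\varphi$. By unitarity, we may change $\varphi$ and $z$ slightly.

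**Step 1: pairs of intervals.** We may assume that $\varphi,z$ are step functions of equal norm, that $|\varphi|\ne|z|$ on every step, and that $\varphi$ vanishes outside the convex hull of its original support. The function

$$F(x)=\int_0^x(|\varphi|^2-|z|^2)$$

is piecewise linear, has no flat piece, and vanishes at $0$ and $l$.

The values of $F$ at the ends of the steps cut its range into open intervals. Replace each by a slightly smaller closed interval. Its preimage consists of an even number of intervals, on which $F$ alternately increases and decreases. Pair the first with the second, the third with the fourth, and so on. We obtain disjoint closed intervals $I_j^-<I_j^+$ in $(0,l)$, and we discard the small parts of $\varphi,z$ outside them.

The convex hull of a pair is the closure of a component of $\{F>t\}$ with $t>0$, or of $\{F<t\}$ with $t<0$. So two pairs either have disjoint hulls, or one lies in the gap of the other. On one interval of each pair we have $|\varphi|>|z|$. Hence each hull has length less than $T$.

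The vectors $\mathbf u=(\varphi|_{I_j^\pm}|I_j^\pm|^{1/2})$ and $\mathbf v=(z|_{I_j^\pm}|I_j^\pm|^{1/2})$ in $\mathbb C^2$ have equal length, and $|u_1|\ne|v_1|$. Thus $\mathbf u,\overline{\mathbf v}$ is a basis. Define

$$S_j\mathbf u=\mathbf v,\qquad S_j\overline{\mathbf v}=\overline{\mathbf u}.$$

Checking the Hermitian and bilinear products on this basis shows that $S_j$ is unitary and symmetric. After a small change of $S_j$ and $z$, we may assume that $S_j$ has no zero entry.

**Step 2: equal crossing times.** We construct a Lipschitz function $w\ge2$, treating inner pairs first. Let $(a^-,a^+)$ be the gap of pair $j$. Extend the part of $w$ already defined to this gap. Choose a large $E_j$, and raise $w$ to $E_j$ at $a^\pm$ by short linear ramps.

In Lemma 4 with $E_0=E_j$, the number $\tau_0$ is then as close to $a^+-a^-$ as we wish. So, with $\tau=T$, there is $E_j'$ such that $\xi(E_j')=|I_j^-|+|I_j^+|$. Define $w$ on $I_j^\pm$ as the inverse of

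$$x^\pm(E)=a^\pm\pm\frac{|I_j^\pm|}{|I_j^-|+|I_j^+|}\,\xi(E),\qquad E_j\le E\le E_j'.$$

For $E>E_j$ we have $w<E$ in the *well* $(x^-(E),x^+(E))$, and (9) gives

$$\int_{x^-(E)}^{x^+(E)}\frac{dx}{\sqrt{E-w}}=\frac T{\sqrt E}.\tag{11}$$

After the last pair, extend $w$ to $[0,l]$. The formula

$$\hat f(E)=\big(f(x^\pm(E))\,|(x^\pm)'(E)|^{1/2}\big)$$

identifies $L_2(I_j^-\cup I_j^+)$ unitarily with $L_2((E_j,E_j');\mathbb C^2)$. Let $U$ act on pair $j$ by $\widehat{Uf}=S_j\hat f$. Then $U\varphi=z$.

**Step 3: locally constant midpoints.** Cut a large compact subinterval of $(E_j,E_j')$ into intervals $(e_0,e_1)$ so short that

$$\int_{e_0}^E\frac{|(x^\pm)'(e)|}{\sqrt{E-e}}\,de<\frac T{2\sqrt E}\qquad(e_0<E\le e_1).$$

We treat these intervals in turn, inner pairs first and by increasing energy. For $p\in G=(x^-(e_0),x^+(e_0))$, put

$$\Gamma(E,p)=\int_{x^-(E)}^p\frac{dx}{\sqrt{E-w}}-\frac T{2\sqrt E}.$$

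By (11), $\Gamma(E,\cdot)$ has a zero in $G$. Moreover, $\Gamma$ is smooth in $E\in(e_0,e_1)$, and $\partial_E\Gamma$ is locally bounded uniformly in $p$.

Divide a large compact subinterval of $(e_0,e_1)$ into $n$ equal pieces with interiors $\mathcal E_\beta$. Choose $p_\beta\in G$, different from all points chosen before, with $|\Gamma(\cdot,p_\beta)|\le C/n$ on $\mathcal E_\beta$. Let $\chi_\beta\in C_c^\infty(\mathcal E_\beta)$ be rescaled copies of one cutoff, equal to $1$ on a closed interval $B_\beta$ that fills most of $\mathcal E_\beta$. Then

$$g=\sum_\beta\chi_\beta\,\Gamma(\cdot,p_\beta)$$

satisfies $|g|\le C/n$ and $|g'|\le C$. Splitting the integral $\mathcal Ag'$ at $E-1/n$ and integrating the lower part by parts gives $\|\mathcal Ag\|_{C^1}\le Cn^{-1/2}$.

Let $\eta$ be $\pi^{-1}\mathcal Ag$ times a fixed cutoff in $C_c^\infty(e_0,e_1)$ that equals $1$ on the compact subinterval. Replace both $x^\pm$ by $x^\pm+\eta$, and change $w$ accordingly. For large $n$ the branches remain strictly monotone. The distribution of $w$ on the pair is unchanged, so (11) persists for all pairs. Wells treated earlier are untouched. By (7), $\Gamma$ is replaced by $\Gamma-g$ on the compact subinterval. Therefore

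$$\int_{x^-(E)}^{p_\beta}\frac{dx}{\sqrt{E-w}}=\int_{p_\beta}^{x^+(E)}\frac{dx}{\sqrt{E-w}}=\frac T{2\sqrt E}\qquad(E\in B_\beta).\tag{12}$$

From now on $\beta$ runs over all pieces of all pairs. Redefine $\hat f$ and $U$ with the new branches. Since the functions $\eta$ are small in $C^1$, $U\varphi$ is as close to $z$ as we wish. Integration of (12) gives constants $C_\beta^\pm$ such that

$$\Big|\int_{p_\beta}^{x^\pm(E)}\sqrt{E-w}\,dx\Big|=\frac T2\sqrt E+C_\beta^\pm\qquad(E\in B_\beta).\tag{13}$$

By Dirichlet's approximation theorem, we may let $h\to0$ along a sequence on which all $e^{iC_\beta^\pm/h}$ tend to $1$.

**Step 4: mirrors and phases.** Let $\beta$ belong to pair $j$. By Lemma 5, choose $W_\beta$ whose reflection coefficient at $k=\sqrt{E-w(p_\beta)}$ equals $|(S_j)_{22}|$ for $E\in B_\beta$ and vanishes for $E\notin\mathcal E_\beta$. Its support has measure at most $2|\mathcal E_\beta|^{1/2}$. The numbers $\max w$ and $\max_j|(S_j)_{22}|<1$ were fixed before Step 3. So we have $|W_\beta|\le1$ if each $n$ was taken large enough.

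Remove from $B_\beta$ small neighborhoods of the finitely many energies for which $x^\pm(E)$ is one of the points $p_\gamma$. Call the remaining finite union of closed intervals $K_\beta$. The sets $x^\pm(K_\beta)$ can be made to cover all but an arbitrarily small part of the pairs.

Let $E\in K_\beta$, and suppose $p_\gamma$ lies in the corresponding well, with $\gamma\ne\beta$. Then $E\notin\mathcal E_\gamma$. Otherwise the wells of $\beta$ and $\gamma$ would be the same component of $\{w<E\}$, which forces $\gamma=\beta$. Hence $W_\gamma$ does not reflect at this energy. Let $\mathsf t^\pm(E)$ be the product of the transmission coefficients of these mirrors between $p_\beta$ and $x^\pm(E)$. It is smooth on $K_\beta$ and has modulus one.

The matrix $\Sigma(E)=\Sigma_{W_\beta}(\sqrt{E-w(p_\beta)})$ and $S_j$ have entries of equal moduli. Choose smooth unimodular $d^\pm$ on $K_\beta$ with $(d^+)^2\Sigma_{22}=(S_j)_{22}$ and $d^-d^+\Sigma_{12}=(S_j)_{12}$. Unitarity determines the remaining entry, so

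$$D\Sigma D=S_j,\qquad D=\operatorname{diag}(d^-,d^+).\tag{14}$$

There is a real smooth function $b$ such that, on every $K_\beta$,

$$\mathsf t^\pm e^{-i\pi/4-i\mu^\pm}=d^\pm,\qquad \mu^\pm(E)=\pm\frac12\int_{p_\beta}^{x^\pm(E)}\frac{b\,dx}{\sqrt{E-w}}.\tag{15}$$

Indeed, build $b$ from pieces supported in $x^\pm(\mathcal E_\beta)$, in the order of Step 3. Earlier pieces contribute a known smooth function to $\mu^\pm$, and later pieces contribute nothing. The current piece contributes $\frac12\mathcal A\big((b\circ x^\pm)|(x^\pm)'|\big)$. Extend its required value from $K_\beta$ to a function in $C_c^\infty(\mathcal E_\beta)$, solve by (7), and cut the solution off above $K_\beta$.

The control is

$$q=h^{-2}\Big(w+hb+\sum_\beta W_\beta\Big(\frac{x-p_\beta}h\Big)\mathbf 1_{|x-p_\beta|\le h^{2/3}}\Big).\tag{16}$$

For small $h$ the mirrors have disjoint supports, and $q\ge\frac12h^{-2}\ge q_1$.

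**Step 5: the final state.** Let $K$ be a component of $K_\beta$, and let $f$ be supported in the corresponding pair with $\hat f\in C_c^\infty(\operatorname{int}K;\mathbb C^2)$. Finite sums of such functions approximate $\varphi$. It remains to prove

$$e^{-iT\sqrt{A_q}}f\to Uf\qquad(h\to0).\tag{17}$$

Let $\psi$ be a real normalized eigenfunction of $h^2A_q$ with eigenvalue $E\in K$. Lemma 6(c) at the two turning points gives a bounded real vector $\mathbf c=(c^-,c^+)$ with

$$\int f\psi=2\sqrt{\pi h}\,\hat f(E)\cdot\mathbf c+o(\sqrt h),\qquad\int(Uf)\psi=2\sqrt{\pi h}\,S_j\hat f(E)\cdot\mathbf c+o(\sqrt h).\tag{18}$$

The dot is the bilinear product. Follow $\psi$ from the turning points to $p_\beta$ by Lemma 6(a),(b). The term $hb$ changes the two phases by $-\mu^\pm+o(1)$. By (13) and (15), the incoming amplitudes at $p_\beta$ are $\Lambda\mathbf c+o(1)$, where $\Lambda=e^{iT\sqrt E/(2h)}D$. The outgoing amplitudes are their conjugates. Thus $\overline\Lambda\mathbf c=\Sigma\Lambda\mathbf c+o(1)$, and (14) gives

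$$S_j\mathbf c=e^{-iT\sqrt E/h}\mathbf c+o(1).$$

Since $S_j$ is symmetric, (18) yields

$$\int\big(e^{-iT\sqrt{A_q}}f-Uf\big)\psi=o(\sqrt h)$$

uniformly for $E\in K$. There are $O(1/h)$ such eigenvalues, because $q\ge0$. Their total contribution to the squared norm of the difference in (17) is $o(1)$.

Finally, $h^2A_qg\to wg$ for $g\in C_c^\infty(0,l)$. So $h^2A_q$ converges to multiplication by $w$ in the strong resolvent sense. On the supports of $f$ and $Uf$, the values of $w$ lie in a compact subset of $\operatorname{int}K$. Their spectral parts outside $K$ therefore tend to zero. This proves (17). □

## 5. An Auxiliary Scattering Problem

In this section, we construct the scatterer that replaces the partial mirror when $d\ge2$. Write $x=r\theta$ with $\theta\in\mathbb S=\mathbb S^{d-1}$.

We use the following standard facts [15; 16, Ch. 8]. Let $W$ be bounded and compactly supported, with $\operatorname{Im}W\le0$. For $k>0$ and $Y\in C^\infty(\mathbb S)$, the equation $(-\Delta+W-k^2)\Psi=0$ has a unique solution of the form

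$$\Psi=\omega(r)\,r^{-\frac{d-1}2}\big(e^{-ikr}Y+e^{ikr}\mathcal S_W(k)Y\big)+\Psi_1,\qquad|\Psi_1|+|\nabla\Psi_1|\le C(1+r)^{-\frac{d+1}2}.\tag{19}$$

Here $\omega$ is a smooth cutoff that vanishes on a ball containing $\operatorname{supp}W$ and equals $1$ for large $r$. The constant $C$ and the $C^1$ norm of $\mathcal S_W(k)Y$ are locally bounded in $k$. The operator $\mathcal S_W(k)$ is a contraction, and it is unitary for real $W$. By the Lippmann–Schwinger equation, it is continuous in $(k,W)$ and holomorphic in linear parameters of $W$.

Put $H=-\Delta_{\mathbb S}+(d-2)^2/4$. It equals $\nu_\ell^2$, where $\nu_\ell=\ell+d/2-1$, on the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$. The free operator $\mathcal S_0$ equals $e^{-i\pi(\nu_\ell+1/2)}$ there. For $\mathbb S^2$, the next lemma follows from [12].

**Lemma 7.** *The propagators from $0$ to $\tau$ of $i\dot\alpha=(H+V(t,\theta))\alpha$, with $\tau>0$ and smooth $V\ge1$, are strongly dense in the unitary group of $L_2(\mathbb S)$.*

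*Proof.* Adding a multiple of $2\pi/\tau$ to $V$ does not change the propagator. So we may consider all real smooth $V$ compactly supported in $0<t<\tau$. These propagators form a semigroup. Its closure contains the periodic group $e^{itH}$ and, by short pulses, all $e^{iV(\theta)}$. Hence it contains the closed group $\mathcal G$ that they generate.

The bounded generators of one-parameter subgroups of $\mathcal G$ form a Lie algebra, closed under bounded strong limits. Let $\mathfrak g$ be its complexification. It contains the Fourier coefficients in $t$ of $e^{itH}\theta_je^{-itH}$. The gaps $\nu_{\ell+1}^2-\nu_\ell^2$ are distinct and positive. So $\mathfrak g$ contains the block $R_{\ell j}$ of multiplication by $\theta_j$ that maps $\mathcal H_\ell$ to $\mathcal H_{\ell+1}$.

Let $E_Y=\langle\cdot,1\rangle Y$. Then $[R_{\ell j},E_Y]=E_{R_{\ell j}Y}$, and the spaces $R_{\ell j}\mathcal H_\ell$ span $\mathcal H_{\ell+1}$. Starting from $R_{0j}$, we obtain $E_Y\in\mathfrak g$ for all $Y\in\mathcal H_\ell$, $\ell\ge1$. These operators and their adjoints generate all traceless operators on $\mathcal H_{\le L}=\bigoplus_{\ell\le L}\mathcal H_\ell$. Thus $\mathcal G$ contains every $SU(\mathcal H_{\le L})$, and the union of these groups is dense. □

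Write $U^\top=\overline U^{\,*}$, and call $U$ symmetric if $U^\top=U$.

**Lemma 8.** *Every symmetric unitary operator $\mathcal U$ on $L_2(\mathbb S)$ is a strong limit of operators $\mathcal S_W(1)$ with $W\ge0$ bounded and compactly supported.*

*Proof.* Borel functions of a symmetric unitary operator are symmetric. Hence $\mathcal U=U^\top\mathcal S_0U$ with $U=\mathcal S_0^{-1/2}\mathcal U^{1/2}$. By Lemma 7, we may assume that $U$ is the propagator for some $V\ge1$ on $[0,\tau]$. It suffices to approximate $\mathcal U$ on finitely many unit vectors $Y$ that are finite sums of harmonics.

Put $s=\log r$. For large $K$, let $s_0=\log K$ and $s_1=s_0+2K\tau$, and define

$$\kappa(s)=\begin{cases}e^s,&s\le s_0,\\ K,&s_0\le s\le s_1,\\ \min\{e^s,Ke^{2(s-s_1)}\},&s\ge s_1,\end{cases}\qquad\Theta(s)=\int_{-\infty}^s\kappa.$$

The number $\int(e^s-\kappa)\,ds$ is continuous in $K$ and tends to infinity. We choose $K\to\infty$ so that it lies in $2\pi\mathbb Z$. Then $e^{i\Theta}=e^{ir}$ both for $s\le s_0$ and for large $s$. With $t=(s_1-s)/(2K)$, set

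$$W_\zeta=1-r^{-2}\kappa^2+r^{-2}(V(t,\theta)+\zeta)\mathbf 1_{[s_0,s_1]}(s).$$

This potential is compactly supported, and it is nonnegative for $\zeta\in[-1,1]$. For $\Psi=r^{1-d/2}v$, the equation at $k=1$ becomes

$$v_{ss}+\kappa^2v-Hv-(V+\zeta)\mathbf 1_{[s_0,s_1]}v=0.\tag{20}$$

Solve $i\dot\alpha=(H+V)\alpha$ with $\alpha(0)=Y$, and $-i\dot\beta=(H+V)\beta$ with $\beta(\tau)=\mathcal S_0\alpha(\tau)$. Then $\beta(0)=\mathcal UY$. Given $\delta\in(0,1)$, let $\Pi$ project onto $\mathcal H_{\le L}$. Take $L$ so large that $\Pi Y=Y$ and that $[\Pi,V]\alpha$, $[\Pi,V]\beta$, $(1-\Pi)\beta$ have norm at most $\delta$ for all $t$. On $[s_0,s_1]$ put

$$v=K^{-1/2}\big(e^{-i\Theta}\Pi\alpha(t)+e^{i\Theta}\Pi\beta(t)\big).\tag{21}$$

In $L_2([s_0,s_1]\times\mathbb S)$ this function is bounded. Its residual in (20) with $\zeta=-i\delta$ is at most $C\delta+o(1)$ as $K\to\infty$, where $C$ depends only on $\tau$.

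For $s\le s_0$, take the regular Bessel solution with incoming datum $\Pi\alpha(\tau)$. Its outgoing datum is $\Pi\beta(\tau)$. For $s\ge s_1$, take the exact solution with incoming datum $Y$ and outgoing datum $\Pi\mathcal UY$ at infinity. On $\mathcal H_\ell$, the function $\kappa^{1/2}v$ there satisfies $z_{\Theta\Theta}+z=\mu z$, where the measure

$$\mu\,d\Theta=\big(\nu_\ell^2\kappa^{-1}-\kappa^{-1/2}(\kappa^{-1/2})''\big)\,ds$$

has total variation $O(1/K)$ on $(s_1,\infty)$. Hence at both $s_0$ and $s_1$, the data $(K^{1/2}v,K^{-1/2}v_s)$ of the exact solutions agree with those of (21) up to $o(1)$. We make them agree exactly by changing the two amplitudes in (21) by $o(1)$ in $C^2([0,\tau];\mathcal H_{\le L})$.

For large $K$ we now have a global function whose residual is supported in $[s_0,s_1]$ and has norm at most $C\delta$. Its difference $v_1$ from the true solution has no incoming part. If $Z$ is the outgoing datum of $v_1$, Green's formula gives

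$$\|Z\|^2+\delta\|v_1\|^2\le C\delta\|v_1\|,$$

with $\|v_1\|$ taken over $[s_0,s_1]\times\mathbb S$. Thus $\|Z\|\le C\sqrt\delta$.

It remains to remove the absorption. The function

$$D(\zeta)=\sum_Y\big(1-\operatorname{Re}\langle\mathcal S_{W_\zeta}(1)Y,\mathcal UY\rangle\big)$$

is nonnegative, bounded, and harmonic in the lower half-plane, and continuous up to the boundary. We have shown $D(-i\delta)\le C\sqrt\delta$. The harmonic measure of $[-1,1]$ at $-i\delta$ is at least $1/2$. So $D(\zeta)\le2C\sqrt\delta$ for some $\zeta\in[-1,1]$. For this $\zeta$, we have $\sum_Y\|\mathcal S_{W_\zeta}(1)Y-\mathcal UY\|^2=2D(\zeta)$. □

## 6. Approximate Control in a Convex Domain

In this section, we prove the sufficiency part of Theorem 2. We first treat one group of $N$ thin cells. Each cell sends a pulse to the origin, where a scatterer redistributes the pulses at time $T/2$.

Fix $\varepsilon>0$ and a symmetric unitary $N\times N$ matrix $S$. Let $Y_1,\dots,Y_N$ be real smooth unit functions on $\mathbb S$ with disjoint supports. By Lemma 8 and continuity in $k$, there is $W\ge0$ such that, for all small $\delta>0$,

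$$\Big\|\mathcal S_W(k)Y_m-i\sum_jS_{mj}Y_j\Big\|\le\varepsilon\qquad\text{for }1\le k\le\frac1{\cos(\pi\delta/2)},\quad 1\le m\le N.\tag{22}$$

Let $0<r_j<T/2$ and $r_j'=r_j+\delta(T/2-r_j)$. Let $\phi\in C_c^\infty(0,1)$ be real with norm one, and let $\phi_j$ be its normalized copy under the increasing affine map onto $(r_j,r_j')$. Fix $r_j''$ with $\max\operatorname{supp}\phi_j<r_j''<r_j'$, and put

$$F_j=r^{-\frac{d-1}2}\phi_j(r)Y_j(\theta),\qquad Z_\rho=\{|x|\le\rho\}\cup\bigcup_j\{r\theta:0\le r\le r_j'',\ \theta\in\operatorname{supp}Y_j\}.$$

**Lemma 9.** *For every small $\eta>0$ there are bounded functions $w_j\ge0$, supported in $[r_j-\eta,r_j']$ and at least $1$ on $[r_j,r_j']$, with the following property. Put*

$$q_h=h^{-2}W(x/h)+h^{-2}\sum_jw_j(r)\mathbf 1_{\operatorname{supp}Y_j}(\theta).$$

*Let $M>0$ and $0<\rho<\min r_j-\eta$, and suppose $Z_\rho\subset\Omega$. There are arbitrarily small $h$ such that every bounded $q\ge0$ with $|q-q_h|\le M$ on $Z_\rho$ satisfies*

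$$\Big\|C_qF_m-\sum_j(\operatorname{Re}S_{mj})F_j\Big\|\le3\varepsilon\qquad(1\le m\le N).\tag{23}$$

*Proof.* **The radial waves.** Let $w_j$ vanish for $r\le r_j-\eta$ and rise linearly to $1$ at $r_j$. Apply Lemma 4 with $G=(0,r_j)$, $E_0=1$, and $\tau=T/2$. Continue $w_j$ up to $r_j'$ by $w_j(\sigma_j(k))=k^2$, where $\sigma_j(k)=r_j+\xi(k^2)$. By (8), as $\eta\to0$,

$$\sigma_j(k)\to r_j+(r_j'-r_j)s(k)\ \text{ in }C^1_{\rm loc}(1,\infty),\qquad s(k)=\frac2{\pi\delta}\arccos\frac1k.$$

Put $a(k)=\phi(s(k))s'(k)^{1/2}$. This function has norm one and is supported inside the interval in (22). Define $\tilde\phi_j$ by $\tilde\phi_j(\sigma_j(k))\sigma_j'(k)^{1/2}=a(k)$. Then $\tilde\phi_j\to\phi_j$ in $L_2$, and its support lies below $r_j''$ for small $\eta$. It therefore suffices to prove (23) for the corresponding functions $\tilde F_j$, with right side $2\varepsilon+o(1)$.

Consider $-h^2\partial_r^2+w_j$ on $(-\infty,r_j')$ with the Dirichlet condition at $r_j'$. Normalize its real generalized eigenfunctions by

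$$\psi_j(r,k)=2\cos(kr/h-\vartheta_j(k))\qquad(r\le r_j-\eta).$$

There are no bound states, so $\mathcal F_jf(k)=(2\pi h)^{-1/2}\int f\psi_j\,dr$ is unitary onto $L_2(0,\infty)$.

By (9), $\int_0^{\sigma_j(k)}\sqrt{k^2-w_j}\,dr=Tk/2+C_j$. Let $h\to0$ so that all $e^{iC_j/h}\to1$. By convexity, $|\psi_j|$ decreases between the turning point and $r_j'$, so Lemma 6 applies. With a suitable sign of $\psi_j$, it gives $c=\sqrt k+o(1)$ and, uniformly on $\operatorname{supp}a$,

$$e^{i\vartheta_j}=e^{iTk/(2h)-i\pi/4}+o(1),\qquad\mathcal F_j\tilde\phi_j=a+o(1).$$

Since $\|\tilde\phi_j\|=\|a\|$, we obtain $\mathcal F_j^*a\to\tilde\phi_j$. Define

$$v_j(t,r)=(2\pi h)^{-1/2}\int\frac{ih}k\,a(k)e^{-ikt/h}\psi_j(r,k)\,dk.$$

This solves the one-dimensional wave equation with potential $h^{-2}w_j$. Its norm is $O(h)$, and its energy $\int(|\partial_tv_j|^2+|\partial_rv_j|^2+h^{-2}w_j|v_j|^2)$ equals $2$. Also, $\operatorname{Re}v_j(0)=0$ and $\partial_tv_j(0)\to\tilde\phi_j$.

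Let $a_h(t)=(2\pi h)^{-1/2}\int ae^{-ikt/h}dk$, a pulse of norm one concentrating at $0$. Plancherel's theorem gives, in $L_2(-\infty,r_j-\eta)$ and uniformly in $t$,

$$\partial_tv_j=e^{-i\pi/4}a_h(t+r-T/2)+e^{i\pi/4}a_h(t-r+T/2)+o(1).\tag{24}$$

The same formula holds for $\partial_rv_j$ with the second term negated. At $t=\pm T$, the pulse at $r=-T/2$ carries energy $2-o(1)$. Hence the energy of $v_j(\pm T)$ in $r>0$ tends to zero.

**Matching at the origin.** Fix $m$, and let $\Psi$ be the solution (19) with $Y=Y_m$. Put

$$v^{\rm out}=r^{-\frac{d-1}2}\Big(v_m(t,r)Y_m+\sum_jS_{mj}v_j(t-T,r)Y_j\Big),$$

$$v^{\rm in}=\frac{e^{-i\pi/4}}{\sqrt{2\pi}}\,h^{-d/2}\int\frac{ih}k\,a(k)e^{-ik(t-T/2)/h}\Psi(x/h,k)\,dk.$$

In $v^{\rm out}$, cut off each $v_j$ just below $r_j''$, where it is exponentially small. Let $\chi(r)$ decrease smoothly from $1$ to $0$ on $[\rho/2,\rho]$. Set $v=\chi v^{\rm in}+(1-\chi)v^{\rm out}$. This function is supported in $Z_\rho$ and has norm $O(h)$.

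The function $v^{\rm in}$ solves the wave equation with potential $h^{-2}W(x/h)$ exactly. The angular terms for $v^{\rm out}$ and the term $(q-q_h)v$ are $O(h)$. Thus, in $L_2(\Omega)$,

$$(\partial_t^2+A_q)v=-2\chi'\,\partial_r(v^{\rm in}-v^{\rm out})+O(h).$$

Compare (19) and (24) for $\rho/2\le r\le\rho$ and $0\le t\le T$. The incoming pulses cancel, and

$$r^{\frac{d-1}2}\partial_r(v^{\rm in}-v^{\rm out})=h^{-1/2}P\Big(\frac{t-r-T/2}h,\theta\Big)+o(1).$$

Up to a unimodular factor, $P$ is the Fourier transform of $a(k)\big(\mathcal S_W(k)Y_m-i\sum_jS_{mj}Y_j\big)$. It is independent of $h$, and $\|P\|\le\varepsilon$ by (22). The norm of the residual at time $t$ therefore converges boundedly to $2|\chi'(t-T/2)|\,\|P\|$. Hence

$$\int_0^T\|(\partial_t^2+A_q)v\|\,dt\le2\varepsilon+o(1).\tag{25}$$

At $t=0$ and $t=T$, the energy of $v^{\rm in}$ in $|x|\le\rho$ tends to zero. Indeed, the leading terms of (19) produce pulses centered at $r=\pm T/2$. The contribution of $\Psi_1$ tends to zero by the Riemann–Lebesgue lemma in $W_2^1(\mathbb R^d)$.

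Consequently the initial data of $\operatorname{Re}v$ differ from $(0,\tilde F_m)$ by $o(1)$ in the energy norm of $A_q$, while

$$\partial_t\operatorname{Re}v(T)=\sum_j(\operatorname{Re}S_{mj})\tilde F_j+o(1).$$

The exact solution with data $(0,\tilde F_m)$ has velocity $C_q\tilde F_m$ at time $T$. The energy inequality and (25) finish the proof. All errors are uniform in the allowed $q$. □

*Proof of sufficiency in Theorem 2.* Let $B$ be a self-adjoint contraction, to be approximated on finitely many given functions.

**Step 1: reduction to a matrix.** The circumcenter belongs to $\overline\Omega$. Place the origin at a point of $\Omega$ so close to it that $\{|x|<T/2\}$ contains all but a very small part of $\Omega$.

Take $\lambda<1$ close to $1$ and a fine finite family of disjoint open patches in $\mathbb S$ that cover it up to a null set. Consider the cells formed from a patch and a radial interval

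$$\tfrac T2(1-\lambda^{p})<r<\tfrac T2(1-\lambda^{p+1}),\qquad1\le p\le p_0.$$

Keep those whose closures lie in $\Omega$, and number them $j=1,\dots,N$. Let $p(j)$ be the radial index of cell $j$. Let $f_j$ be the normalized restriction of $r^{-(d-1)/2}$ to that cell.

With suitable choices, the span of the $f_j$ approximates the given functions and their images under $B$ as well as we wish. So it suffices to make $\|C_qf_m-\sum_jB_{mj}f_j\|$ arbitrarily small, where $\mathbf B=(B_{mj})=(\langle Bf_m,f_j\rangle)$. Put $S=\mathbf B+i(1-\mathbf B^2)^{1/2}$, a symmetric unitary matrix.

**Step 2: groups of cells.** Fix $\varepsilon\in(0,1)$ and an integer $n>p_0/\varepsilon^2$. In each patch choose $n$ real smooth unit functions with disjoint supports whose sum, divided by $\sqrt n$, is within $\varepsilon$ of the normalized indicator of the patch.

For $p_0<\nu\le n$, let $Y_{\nu,j}$ be function number $\nu-p(j)$ in the patch of cell $j$. For fixed $\nu$, these $N$ functions have disjoint supports. Choose $W_\nu$ as in (22). Then choose one $\delta$ valid for all $\nu$, with $(1-\delta)^L=\lambda$ for an integer $L$.

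Each radial interval splits into $L$ layers of the form $(r,r+\delta(T/2-r))$. Their relative lengths $\ell_1,\dots,\ell_L$, counted outward, do not depend on the interval. Take $\phi$ within $\varepsilon$ of $1$ in $L_2(0,1)$. For a *group* $g=(\nu,\mu)$, let $F_{g,j}$ be the functions of Lemma 9 formed from $Y_{\nu,j}$ and layer $\mu$ of cell $j$. With $c_g=(\ell_\mu/n)^{1/2}$, we have

$$\sum_gc_g^2\le1,\qquad\Big\|f_j-\sum_gc_gF_{g,j}\Big\|\le2\varepsilon+\sqrt{p_0/n}<3\varepsilon.\tag{26}$$

Order the groups lexicographically and number them $g=1,\dots,g_0$. Because of the shift $\nu-p(j)$, the layers along any ray are used from the inside outward. So, for small $\eta$, the cones in the set $Z_\rho$ of one group miss the enlarged cells $[r_j-\eta,r_j']\times\operatorname{supp}Y_j$ of all later groups. By convexity, these cones lie in $\Omega$.

Choose $\theta_0\in\mathbb S$ outside all the angular supports, and translate the whole of group $g$ by $g\sigma\theta_0$. For small $\sigma>0$, the properties just stated and the bound $3\varepsilon$ in (26) persist. The center of a later group now lies outside the cones of each earlier group. We can thus fix $\rho$ so small that the translated set $Z_\rho$ of each group lies in $\Omega$ and misses both the central balls and the enlarged cells of all later groups.

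**Step 3: separation of frequencies.** Let $q^{(g)}$ be the translated potential of Lemma 9 with parameter $h_g$, and put

$$q=q_1+\sum_gq^{(g)}.$$

Choose $h_1,h_2,\dots$ successively, applying Lemma 9 with $M=\sup(q_1+\sum_{g'<g}q^{(g')})$. Later potentials vanish on the set $Z_\rho$ of group $g$. Hence, for each $m$, the errors

$$e_g=C_qF_{g,m}-\sum_jB_{mj}F_{g,j}$$

satisfy $\|e_g\|\le3\varepsilon$.

We can also make these errors almost orthogonal. The operator $C_q$ commutes with $A_q^{1/2}$, and later potentials vanish on the supports of the $F_{g,j}$. So $\|A_q^{1/2}e_g\|\le M_g$, where $M_g$ does not depend on $h_{g'}$ for $g'>g$. The same bound holds for $C_qe_g$. Since $q\ge h_{g'}^{-2}$ on $\operatorname{supp}F_{g',j}$, we obtain

$$|\langle e_g,e_{g'}\rangle|\le|\langle C_qe_g,F_{g',m}\rangle|+\sum_j|\langle e_g,F_{g',j}\rangle|\le(N+1)M_gh_{g'}.$$

Take $h_{g'}$ so small that this is at most $\varepsilon^2/g_0$ for all $g<g'$. Then $\|\sum c_ge_g\|^2\le10\varepsilon^2$. Together with (26), this gives

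$$\Big\|C_qf_m-\sum_jB_{mj}f_j\Big\|\le(3N+7)\varepsilon.$$

Since $N$ was fixed before $\varepsilon$, the proof is complete. □

## 7. Necessary Conditions on the Time and the Optimal Value

In this section, we use finite speed of propagation: $\cos(t\sqrt{A_q})$ enlarges supports by a distance of at most $t$, whatever the bounded potential.

*Proof of necessity in Theorem 1.* If $T<T_*(\varphi)$, there is an interval $J\subset(0,l)$ whose closed $T$-neighborhood $J_T$ omits a point of $\operatorname{supp}\varphi$. For every $q\in Q$,

$$\|C_q\varphi\|_{L_2(J)}\le\|\varphi\|_{L_2(J_T)}<\|\varphi\|.$$

So no target of norm $\|\varphi\|$ supported in $J$ can be approximated. □

*Proof of necessity in Theorem 2.* Let $T/2+\delta<R$ with $\delta>0$. The closed balls of radius $T/2+\delta$ centered at points of $\Omega$ have no common point. By compactness, finitely many of them, say $D_1,\dots,D_n$ with centers $x_1,\dots,x_n$, have no common point.

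Let $e$ be the normalized constant function and $P=\langle\cdot,e\rangle e$. Suppose $C_q\to2P-1$ strongly along a sequence. Then $G_q=\cos(\frac T2\sqrt{A_q})$ satisfies $G_q^2\to P$. Choose $f_j$ supported within distance $\delta$ of $x_j$, with $\langle f_j,e\rangle=1$. It follows that

$$\|G_qf_1\|\to1,\qquad\|G_q(f_1-f_j)\|\to0.$$

But $G_qf_j$ vanishes outside $D_j$, and the complements of the $D_j$ cover $\Omega$. Therefore

$$\|G_qf_1\|\le\sum_j\|G_qf_1\|_{L_2(\Omega\setminus D_j)}\le\sum_j\|G_q(f_1-f_j)\|\to0,$$

a contradiction. □

*Proof of Corollary 3.* (a) Condition (5) says that $\varphi^j\mapsto y^j$ defines a symmetric contraction on the span of the $\varphi^j$. It is necessary because every $C_q$ is a self-adjoint contraction. Conversely, Krein's theorem [17] states that a symmetric contraction defined on a subspace extends to a self-adjoint contraction of the whole space. Theorem 2 applies to this extension.

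(b) Every fixed $q\in Q$ is admissible for large $q_2,q_3$, and its penalty tends to zero with $\alpha$. Hence $J_*=\inf_{q\in Q}\|u(\cdot,T;q)-y\|^2$. The last term of (4) has norm at most $(\min q)^{-1/2}\|\varphi_2\|$, which gives the lower bound in (6). For the upper bound, apply Theorem 1 to the point of the ball $\{\|\cdot\|\le\|\varphi_1\|\}$ nearest to $y$, with a lower bound on $q$ that tends to infinity. □
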